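# A short proof of the sure screening property for additive model with multivariate response

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short, self-contained proof of the sure screening theorem of Liu, Li and Zhang for generalized correlation based projection screening. The screening index comes from maximizing a concave quadratic function twice. One elementary perturbation inequality, applied twice, therefore reduces the theorem to a tail bound for a scalar average. The deviation bound uses only three parts of the original setting: a bounded and well-conditioned spline basis, a response covariance matrix with eigenvalues of order $1/q_n$, and uniformly sub-Gaussian responses. With $d_n$ basis functions and $q_n$ responses, it has a single exponential term, with exponent of order $n^{1-2\tau}/(d_n+q_n)^4$ at accuracy $n^{-\tau}$. Under the original signal and growth conditions, it implies both assertions of the original theorem with a larger exponent.

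**KEYWORDS**

Feature screening; additive model; multivariate response; sure screening; variational formula

**AMS SUBJECT CLASSIFICATIONS**

62G08; 62G20; 62F07

## 1. Introduction

In many modern data sets the predictors vastly outnumber the observations. Penalized estimators such as the Lasso [1] and SCAD [2] are then costly to apply directly, and it is common to discard most predictors beforehand by a marginal criterion. Fan and Lv [3] formulated the guarantee that such a step needs, the sure screening property: every important predictor should survive with probability tending to one.

Several criteria have been designed to detect nonlinear effects. Hall and Miller [4] ranked predictors by a correlation maximized over transformations. Fan et al. [5] ranked them by the size of a marginal spline fit and proved sure screening in additive models. Han [6] treated goodness-of-fit statistics for a class of convex losses. For several responses, Li et al. [7] projected each predictor onto the span of the responses. Liu et al. [8] combined the spline and projection ideas in generalized correlation based projection screening (GCPS). Their main result, Theorem 1 of [8], is an exponential deviation bound for the GCPS index, together with the sure screening property.

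The difficulty is that the index contains two random inverse matrices, one nested inside the other. Even for the inner one, the argument of Fan et al. [5] splits the error into three terms. It then needs separate probability estimates for the cross moments, the Gram matrix and the norm of its inverse. The bound in [8] has five exponential terms and an auxiliary exponent $\alpha$, and is stated under nine conditions. The only earlier proof we know of is in the supplement to [8]. That supplement was not available to us, so our comparisons refer to the main text of [8] and to the argument in [5].

In this paper, we avoid estimating the inverse matrices. Both layers of the index have the form

$$Q(A,v)=v^\top A^{-1}v=\max_u\,\{2u^\top v-u^\top Au\}, \tag{1}$$

where $A$ is positive definite; the second equality follows by completing the square. The function being maximized is linear in $(A,v)$. As a result, a relative error $\eta\le1/4$ in the inputs gives a relative error of at most $5\eta$ in the output, in any dimension (Lemma 1). Using this twice shows that the index is accurate whenever the sample second moments are. The proof thus needs one event for each predictor and one scalar tail bound. It involves no truncation, no expansion of a difference of inverses and no separate eigenvalue estimate.

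The ingredients are classical. Formula (1) is the convex conjugate of a quadratic form [9, Section 3.3], and the tail bound is a version of Bernstein's inequality [10, Chapter 2]. Comparing empirical and population inner products on a spline space, and comparing its supremum and $L^2$ norms, are standard devices; see Huang [11]. Screening statistics are viewed as optimal values in [4] and [6]. Our contribution is to treat both layers of GCPS by one inequality, whose conclusion at the inner layer supplies its hypothesis at the outer layer.

Section 2 recalls the procedure and states the results. Section 3 is a brief discussion. The proofs are given in full in the supplementary material that follows it.

## 2. Generalized correlation based projection screening (GCPS)

We observe $n$ independent copies of $(\boldsymbol x,\boldsymbol y)$, where $\boldsymbol x=(x_1,\dots,x_{p_n})^\top$, $\boldsymbol y=(y_1,\dots,y_{q_n})^\top$ and

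$$y_k=\sum_{j=1}^{p_n}m_{kj}(x_j)+\varepsilon_k,\qquad k=1,\dots,q_n.$$

The components and the errors have mean zero, and each $x_j$ takes values in $[a,b]$. The important predictors form the set $\mathcal M=\{j: Em_{kj}^2(x_j)\ne0\text{ for some }k\}$, whose size is $s_n$.

We write $\mathbb P_n$ for the sample average and $\|g\|=(Eg^2)^{1/2}$ for a random variable $g$. For a vector $u$, the usual norms are $|u|_1$ and $|u|_2$, and $|u|_A=(u^\top Au)^{1/2}$.

### 2.1. Generalized correlation

Let $\mathcal S_n$ be a $d_n$-dimensional space of polynomial splines of fixed degree $\ell$ on $[a,b]$. Let $\Psi_j=(\psi_{j1}(x_j),\dots,\psi_{jd_n}(x_j))^\top$ be a basis of $\mathcal S_n$ evaluated at $x_j$. In the notation (1), the generalized correlation of [8] and its estimate are

$$\phi_{kj}=Q(E\Psi_j\Psi_j^\top,\,E\Psi_jy_k),\qquad \hat\phi_{kj}=Q(\mathbb P_n\Psi_j\Psi_j^\top,\,\mathbb P_n\Psi_jy_k).$$

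Neither depends on the choice of basis. Since $\phi_{kj}$ is the squared norm of the orthogonal projection of $y_k$ onto the span of the coordinates of $\Psi_j$,

$$0\le\phi_{kj}\le\|y_k\|^2. \tag{2}$$

### 2.2. Screening method

Put $\boldsymbol\phi_j=(\phi_{1j},\dots,\phi_{q_nj})^\top$, and define $\hat{\boldsymbol\phi}_j$ in the same way. With $\Sigma=E\boldsymbol y\boldsymbol y^\top$ and $\hat\Sigma=\mathbb P_n\boldsymbol y\boldsymbol y^\top$, the index, its estimate and the selected set are

$$\omega_j=Q(\Sigma,\boldsymbol\phi_j),\qquad \hat\omega_j=Q(\hat\Sigma,\hat{\boldsymbol\phi}_j),\qquad \widehat{\mathcal M}=\{j:\hat\omega_j\ge cn^{-\tau}\}.$$

If a sample matrix is singular, $\hat\omega_j$ may be given any value, since the bounds below cover that event. The threshold is printed as $cn^{\tau}$ in [8]. We read this as a misprint, because the signal condition and the deviation bound there both use $n^{-\tau}$.

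### 2.3. Theoretical properties

All constants below are independent of $n$, $j$ and $k$. We use one property of the spline space.

**(S)** For some $D_3>0$ and every $j$, the basis can be chosen so that $\sup_x|\psi_{jm}(x)|\le1$ for all $m$ and $\lambda_{\min}(E\Psi_j\Psi_j^\top)\ge D_3/d_n$.

Property (S) is already part of the setting of [8]. It consists of the normalization of the B-splines and the lower bound in Fact 3 there. That fact is quoted from Zhou et al. [12] under Condition (C2) of [8], which bounds the density of each $x_j$ between positive constants $K_1$ and $K_2$ on $[a,b]$. For completeness, Lemma 3 derives (S) directly from (C2) under the usual knot spacing, with no B-spline theory.

The other conditions we need keep their labels from [8].

**(C7)** All eigenvalues of $\Sigma$ lie in $[D_1/q_n,\,D_2/q_n]$, where $D_1,D_2>0$.

**(C8)** For some $s>0$ and $M<\infty$, we have $E\exp(sy_k^2)\le M$ for every $k$.

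**(C9)** $\omega_j\ge2cn^{-\tau}$ for every $j\in\mathcal M$.

**(C10)** $q_n=O(n^\beta)$ and $d_n=O(n^\gamma)$, where $\alpha,\beta,\gamma>0$, $\tau\ge0$ and $1-2\alpha-2\tau-8\beta-12\gamma>0$.

Condition (C8) is the diagonal case of the uniform bound on $E\exp(sy_my_k)$ assumed in [8]. The further restrictions on $\alpha,\tau,\gamma$ listed in (C9) and (C10) of [8] are either implied by the above or not needed. Conditions (C1) and (C3)–(C6) of [8] are not used.

Theorem 1 of [8] bounds the two failure probabilities below by $O(p_nR_n)$ and $O(s_nR_n)$, where, for certain positive constants $c_2,c_7,m_1,s_1,b_5,b_6$,

$$\begin{aligned}R_n={}&6n^{2\beta}\exp(-c_2n^{1-2\alpha-4\beta})+4m_1n^{1+2\beta}\exp(-s_1n^\alpha)+12n^{\beta+2\gamma}\exp(-c_7n^{1-3\gamma})\\&+2n^{2\beta}\exp(-b_6n^{1-2\alpha-2\tau-8\beta-12\gamma})+(16n^{\beta+\gamma}+4n^{\beta+2\gamma})\exp(-b_5n^{1-2\tau-8\beta-11\gamma}).\end{aligned}$$

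The following theorem contains that result.

**Theorem 1.** *Assume* (S), (C7) *and* (C8), *and let $c>0$ and $\tau\ge0$. There is a constant $b_0>0$, depending only on $c,D_1,D_2,D_3,s,M$, such that the following statements hold with*

$$r_n=2(d_n+q_n)^2\exp\left(-\frac{b_0\,n^{1-2\tau}}{(d_n+q_n)^4}\right).$$

(i) *For every $n$,*

$$P\Big(\max_{1\le j\le p_n}|\hat\omega_j-\omega_j|\ge cn^{-\tau}\Big)\le p_nr_n.$$

(ii) *If* (C9) *holds, then for every $n$,*

$$P\big(\mathcal M\subseteq\widehat{\mathcal M}\big)\ge1-s_nr_n.$$

(iii) *If* (C10) *holds, then $r_n=o(R_n)$ for every choice of the positive constants in $R_n$.*

Put $\mu=\max\{\beta,\gamma\}$. Under (C10), the bound in (i) tends to zero when $\log p_n=o(n^{1-2\tau-4\mu})$. This contains the range given in [8], where $\log p_n$ grows with an exponent smaller than $\min\{\alpha,\,1-3\gamma,\,1-2\alpha-2\tau-8\beta-12\gamma\}$.

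Ranking consistency, in the sense of Zhu et al. [13], follows when the population indices are separated.

**(C11)** $\liminf_{n\to\infty}\{\min_{j\in\mathcal M}\omega_j-\max_{j\notin\mathcal M}\omega_j\}\ge\delta$ for some $\delta>0$.

**Theorem 2.** *Assume* (S), (C7), (C8), (C10), (C11) *and $\log p_n=o(n^{1-4\mu})$. Then, almost surely,*

$$\liminf_{n\to\infty}\Big\{\min_{j\in\mathcal M}\hat\omega_j-\max_{j\notin\mathcal M}\hat\omega_j\Big\}\ge\delta.$$

Theorem 2 of [8] has $\delta/2$ on the right and displays no restriction on $p_n$. Our proof does need the stated restriction, which holds throughout the range of dimensions from [8] recalled above.

## 3. Conclusion and discussion

We have derived the sure screening theorem for GCPS from the stability of the maximum in (1). Measuring errors relative to population norms keeps the argument short. Under (C7), the passage from moments to index then costs only a constant factor. The dimensions $d_n$ and $q_n$ enter the exponent once, when entrywise errors are converted to relative ones.

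We do not claim that the power $(d_n+q_n)^4$ is optimal. For a single response, Han [6] obtains sure screening bounds with a better dependence on $d_n$ under related conditions. Any sharper probability bound for inequality (3) below could be inserted without changing the deterministic part of the proof.

## Supplementary material: proofs

### S.1. Two lemmas

**Lemma 1.** *Let $A$ be positive definite, let $\hat A$ be symmetric, and let $v,\hat v$ be vectors, all of the same dimension. Suppose that $0\le\eta\le1/4$, $L\ge0$, $Q(A,v)\le L^2$, and that for all $u$,*

$$|u^\top(\hat A-A)u|\le\eta|u|_A^2,\qquad |u^\top(\hat v-v)|\le\eta L|u|_A.$$

*Then $\hat A$ is positive definite and $|Q(\hat A,\hat v)-Q(A,v)|\le5\eta L^2$.*

*Proof.* Positive definiteness follows from $u^\top\hat Au\ge(1-\eta)|u|_A^2$. The functions maximized in (1) for $(\hat A,\hat v)$ and for $(A,v)$ differ at $u$ by at most $2\eta L|u|_A+\eta|u|_A^2\le\eta L^2+2\eta|u|_A^2$. Hence

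$$2u^\top v-(1+2\eta)|u|_A^2-\eta L^2\;\le\;2u^\top\hat v-u^\top\hat Au\;\le\;2u^\top v-(1-2\eta)|u|_A^2+\eta L^2.$$

Maximizing each of the three expressions by (1) gives

$$\frac{Q(A,v)}{1+2\eta}-\eta L^2\le Q(\hat A,\hat v)\le\frac{Q(A,v)}{1-2\eta}+\eta L^2.$$

The claim follows because $|(1\pm2\eta)^{-1}-1|\le4\eta$ and $0\le Q(A,v)\le L^2$. ∎

**Lemma 2 (Bernstein).** *If $Ee^{s|Z|}\le M$ with $s>0$, and $0<t\le2M/s$, then*

$$P\big(|(\mathbb P_n-E)Z|\ge t\big)\le2\exp\{-ns^2t^2/(4M)\}.$$

*Proof.* For $0\le\lambda\le s$, the exponential series gives $e^{\lambda Z}\le1+\lambda Z+(\lambda/s)^2e^{s|Z|}$. Taking expectations and using $1+x\le e^x$, we get $Ee^{\lambda(Z-EZ)}\le e^{M\lambda^2/s^2}$. By Markov's inequality, the upper tail is at most $\exp(-n\lambda t+nM\lambda^2/s^2)$. Take $\lambda=s^2t/(2M)\le s$, and repeat the argument for $-Z$. ∎

### S.2. Proof of Theorem 1

Fix $j$ and a basis as in (S). Put $N=d_n+q_n$, $D=\min\{1,D_1,D_3\}$ and $L_0=D_2/\sqrt{D_1}$. Let $z_1,\dots,z_N$ list the coordinates of $\Psi_j$ and $\boldsymbol y$, and set

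$$\eta=\frac{N^2}{D}\max_{l,m}|(\mathbb P_n-E)z_lz_m|.$$

If $g=u^\top\Psi_j$ or $g=u^\top\boldsymbol y$, then (S) or (C7) gives $\|g\|^2\ge(D/N)|u|_2^2\ge(D/N^2)|u|_1^2$. So if each of $g,h$ has one of these two forms, expanding the product yields

$$|(\mathbb P_n-E)gh|\le\eta\,\|g\|\,\|h\|. \tag{3}$$

Steps 1 and 2 are deterministic and assume that $\eta\le1/20$.

*Step 1: the inner layer.* Apply Lemma 1 to $A=E\Psi_j\Psi_j^\top$, $v=E\Psi_jy_k$ and their sample versions, with $L=\|y_k\|$. Since $|u|_A=\|u^\top\Psi_j\|$, its hypotheses are (2) and (3). It gives $|\hat\phi_{kj}-\phi_{kj}|\le5\eta\|y_k\|^2$. By (C7), $\|y_k\|^2\le D_2/q_n$, and therefore

$$|\boldsymbol\phi_j|_2\le D_2/\sqrt{q_n},\qquad |\hat{\boldsymbol\phi}_j-\boldsymbol\phi_j|_2\le5\eta D_2/\sqrt{q_n}. \tag{4}$$

*Step 2: the outer layer.* By (C7), $\omega_j\le(q_n/D_1)|\boldsymbol\phi_j|_2^2$ and $|u|_2\le(q_n/D_1)^{1/2}|u|_\Sigma$. Using (4), the Cauchy–Schwarz inequality, and (3) with $g=h=u^\top\boldsymbol y$, we obtain

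$$\omega_j\le L_0^2,\qquad |u^\top(\hat{\boldsymbol\phi}_j-\boldsymbol\phi_j)|\le5\eta L_0|u|_\Sigma,\qquad |u^\top(\hat\Sigma-\Sigma)u|\le\eta|u|_\Sigma^2.$$

Lemma 1 therefore applies to $(\Sigma,\boldsymbol\phi_j)$ and $(\hat\Sigma,\hat{\boldsymbol\phi}_j)$, with $L=L_0$ and with $5\eta\le1/4$ in place of $\eta$. Thus both sample matrices are invertible and

$$|\hat\omega_j-\omega_j|\le25L_0^2\,\eta. \tag{5}$$

*Step 3: the probability bound.* Let $c_0=\min\{1/20,\,c/(25L_0^2)\}$. By (5), the event $|\hat\omega_j-\omega_j|\ge cn^{-\tau}$ forces $\eta\ge c_0n^{-\tau}$. In that case one of the $N^2$ averages $\mathbb P_nz_lz_m$ differs from its mean by at least $t=c_0Dn^{-\tau}/N^2$.

Enlarge $M$ so that $M\ge e^s$. Then $t\le1\le2M/s$, and $Ee^{sz_l^2}\le M$ for every $l$ by (S) and (C8). Since $|z_lz_m|\le(z_l^2+z_m^2)/2$, convexity gives $Ee^{s|z_lz_m|}\le M$. Lemma 2 and a union bound now yield

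$$P\big(|\hat\omega_j-\omega_j|\ge cn^{-\tau}\big)\le2N^2\exp\{-ns^2t^2/(4M)\}=r_n,\qquad b_0=\frac{(sc_0D)^2}{4M}. \tag{6}$$

Summing (6) over all $j$ proves (i). Under (C9), any $j\in\mathcal M\setminus\widehat{\mathcal M}$ satisfies $\omega_j-\hat\omega_j>cn^{-\tau}$, so summing (6) over $j\in\mathcal M$ proves (ii).

Under (C10) we have $N=O(n^\mu)$. Hence $r_n=O\big(n^{2\mu}\exp(-b'n^{1-2\tau-4\mu})\big)$ for some $b'>0$, and

$$1-2\tau-4\mu>1-2\tau-8\beta-11\gamma>0.$$

So $r_n$ is of smaller order than the last term of $R_n$, whatever the value of $b_5$. The other terms of $R_n$ are positive, which proves (iii). ∎

### S.3. Proof of Theorem 2

Apply Theorem 1(i) with $\tau=0$ and $c=1/m$, where $m$ is a positive integer. The resulting bound is $O\big(p_nn^{2\mu}\exp(-b'n^{1-4\mu})\big)$, with $b'>0$ depending on $m$. It is summable in $n$, because $1-4\mu>0$ and $\log p_n=o(n^{1-4\mu})$. The Borel–Cantelli lemma, applied for each $m$, shows that $\max_j|\hat\omega_j-\omega_j|\to0$ almost surely. The sample gap and the population gap differ by at most twice this maximum, so (C11) gives the result. ∎

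### S.4. A direct verification of (S)

The next lemma can replace the appeal to Fact 3 of [8]. It covers equally spaced and quasi-uniform knots.

**Lemma 3.** *Suppose that each $x_j$ has density at least $K_1>0$ on $[a,b]$, and that every knot interval has length at least $h_0/d_n$ for a constant $h_0>0$. Then* (S) *holds.*

*Proof.* Norms on a finite-dimensional space are equivalent. Hence there is a constant $C_\ell$ with $\sup_{[0,1]}f^2\le C_\ell\int_0^1f^2$ for all polynomials $f$ of degree at most $\ell$. Rescaling to a knot interval $I$ gives, for $f\in\mathcal S_n$,

$$\sup_If^2\le\frac{C_\ell}{|I|}\int_If^2\le\frac{d_n}{D_3}\,Ef^2(x_j),\qquad D_3=\frac{h_0K_1}{C_\ell}.$$

Take a basis of $\mathcal S_n$ that is orthonormal for the law of $x_j$, and multiply it by $(D_3/d_n)^{1/2}$. Its elements are then bounded by 1 in absolute value, and its Gram matrix is $D_3/d_n$ times the identity. ∎
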